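\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{From Individual to Joint Secrecy over the $K$-Transmitter Degraded Gaussian MAC: Capacity Regions for SNRs at Least 2, and Equal-Power Sum Capacity at Every SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $K$-transmitter Gaussian multiple access channel with a degraded eavesdropper. Every group of messages in a prescribed family must be kept secret, and each message belongs to some group. Individual and joint secrecy are the two extreme cases. First, we determine the capacity region for every such family and every degree of degradation, provided each transmitter has SNR at least $2$. Second, for equal powers and secrecy of every $s$ messages, we determine the sum capacity at all SNRs. It is attained with at most two power levels, and one level is not always enough. Third, for joint secrecy and arbitrary powers, Gaussian codes with power control are optimal for an explicit cone of rate weights and come within $0.09$ bit of the whole region. The second result rests on an entropy inequality for overlapping noisy sums, which holds for all inputs exactly when it holds for Gaussian inputs.
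\end{abstract}

\section{Introduction}
The capacity region of the multiple access channel (MAC) was found by Ahlswede \cite{Ahlswede} and Liao \cite{Liao}. The secrecy capacity of a single link was found by Wyner \cite{Wyner} and by Csisz\'ar and K\"orner \cite{CK}.

Tekin and Yener \cite{TY} combined the two problems in the $K$-transmitter degraded Gaussian MAC. Under joint secrecy they gave an achievable region and determined the sum capacity. For two transmitters, Ekrem and Ulukus \cite{EU} determined the largest individual rates to within half a bit. For general discrete memoryless channels, Chen, Koyluoglu and Vinck \cite{CKV} obtained a $K$-transmitter achievable region under joint secrecy. Strong secrecy and open messages are treated in \cite{YA,HC,XWC}. Matching converses are generally missing \cite{XWC}.

Joint secrecy is costly: on the degraded Gaussian MAC its sum capacity stays bounded as transmitters are added. A weaker requirement, which goes back to Carleial and Hellman \cite{CH}, is \emph{individual} secrecy, under which each message is protected on its own. Achievable rates for two transmitters were given in \cite{CKV2}. (The term has a different meaning in \cite{TY}, where the eavesdropper is also handed the other codewords.)

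In this paper we prove converses for these two requirements and for those in between. Let the noise variances be $1$ at the receiver and $\sigma^2>1$ at the eavesdropper, and let $P_k$ be the power of transmitter $k$.
\begin{itemize}
\item Theorem~\ref{thm:region} gives the capacity region for every family of protected groups that covers all messages, when $P_k\ge\min\{2,1/(\sigma^2-1)\}$ for all $k$.
\item Theorem~\ref{thm:sum} gives the sum capacity for equal powers $P$ when every $s$ messages must be secret, for all $K,s,P$ and $\sigma^2$. The optimal scheme may require all transmitters to raise and lower their powers together. As $K\to\infty$, individual secrecy costs exactly half a nat in total (Corollary~\ref{cor:many}).
\item Theorem~\ref{thm:joint} concerns joint secrecy at arbitrary powers. It gives the largest weighted sum rate when the weights differ by a factor of at most $\sigma^6$, and the whole region to within $0.09$ bit.
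\end{itemize}
We do not determine the whole region exactly below the power threshold. Non-degraded channels, and requirements that leave some message unprotected, are not treated.

The difficulty is that the leakage from a group of transmitters must be bounded \emph{from below} when the remaining codewords are not Gaussian. On non-degraded channels, structured codes do beat Gaussian ones \cite{XU}. Our starting point is the variance drop method of Artstein, Ball, Barthe and Naor \cite{ABBN} and of Madiman and Barron \cite{MB}, who also used overlapping pieces of Gaussian noise. The main new step is Lemma~\ref{lem:sharp}. It applies even when two different Gaussian inputs are optimal at once, so that the objective is not monotone along the usual interpolation from one to the other.

Section~\ref{sec:model} defines the model. Section~\ref{sec:entropy} gives the entropy inequalities and Section~\ref{sec:capacity} the capacity results. Lemma~\ref{lem:sharp} is proved in Appendix~\ref{app:sharp}.

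\section{Preliminaries}\label{sec:model}
Logarithms are natural. Let $\cK=\{1,\dots,K\}$. For $\cJ\subseteq\cK$, let $\one_\cJ$ be its indicator vector, $X_\cJ=(X_k)_{k\in\cJ}$, and $T_\cJ=\sum_{k\in\cJ}X_k$. For rates and powers a set subscript denotes a sum, as in $R_\cJ=\sum_{k\in\cJ}R_k$.

Let $(N_u)_{u\ge0}$ be a standard Brownian motion in $\mathbb{R}^n$, independent of the inputs $X_k\in\mathbb{R}^n$. Over $n$ channel uses, the receiver and the eavesdropper observe
\begin{equation*}
Y=T_\cK+N_1,\qquad Z=T_\cK+N_{\sigma^2},\qquad \sigma^2>1 .
\end{equation*}
This is the channel of \cite{TY} with wiretap gain $1/\sigma^2$. A code of rates $R=(R_1,\dots,R_K)$ consists of
\begin{itemize}
\item independent messages $M_k$, uniform on sets of size $\lceil e^{nR_k}\rceil$;
\item $K$ stochastic encoders $M_k\mapsto X_k$ with independent randomness and $\E\|X_k\|^2\le nP_k$, where $P_k>0$; and
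\item a decoder that estimates all messages from $Y$.
\end{itemize}
Subtracting means changes no information quantity and does not increase power. We therefore assume $\E X_k=0$ in all converses.

\begin{definition}
A \emph{secrecy family} is a family $\fS$ of subsets of $\cK$ whose union is $\cK$. A rate tuple is achievable under $\fS$ if some sequence of codes has vanishing average error probability and $\frac1nI(M_\cS;Z)\to0$ for every $\cS\in\fS$. The capacity region is the closure of the set of achievable tuples.
\end{definition}
The family of all $s$-element sets defines \emph{$s$-wise secrecy}. Thus $s=1$ is individual secrecy and $s=K$ is joint secrecy.

A \emph{power policy} is a finitely valued random vector $Q=(Q_1,\dots,Q_K)\ge0$ with $\E Q_k\le P_k$. Put
\begin{align*}
B^+_\cJ&=\tfrac12\E\log(1+Q_\cJ),&
B^-_\cJ&=\tfrac12\E\log\frac{\sigma^2+Q_\cK}{\sigma^2+Q_{\cJ^c}} .
\end{align*}
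These are $I(X_\cJ;Y|X_{\cJ^c},Q)$ and $I(X_\cJ;Z|Q)$ for scalar Gaussian inputs of variances $Q_k$. Both $B^+$ and $-B^-$ are submodular, and $B^+\ge B^-$.

\begin{definition}
$\cR_\fS(Q)$ is the set of $R\ge0$ for which some $r\in\mathbb{R}^K$ satisfies
\begin{equation}\label{eq:region}
R_{\cS\cap\cJ}+B^-_\cJ\le r_\cJ\le B^+_\cJ,\quad\forall\,\cS\in\fS,\ \cJ\subseteq\cK .
\end{equation}
\end{definition}
For $\fS=\{\cK\}$, the elimination carried out in \cite{CKV} reduces \eqref{eq:region} to
\begin{equation}\label{eq:joint}
R_\cJ\le B^+_\cJ-B^-_\cJ,\quad\forall\,\cJ\subseteq\cK .
\end{equation}

We use the real-weight version of the compact form of \cite[Appendix~A]{CKV}. It is a standard property of submodular functions \cite{Lovasz}.
\begin{lemma}\label{lem:compact}
Let $a_\cJ\ge0$ be weights on the nonempty subsets of $\cK$, and let $v=\sum a_\cJ\one_\cJ$. Let $a^*_\cJ$ be the length of the set of $t\ge0$ with $\{k:v_k>t\}=\cJ$. Then $\sum a^*_\cJ\one_\cJ=v$, $a^*_\cK=\min_kv_k$ and $\sum a^*_\cJ=\max_kv_k$. Moreover, $\sum a^*_\cJ b_\cJ\le\sum a_\cJ b_\cJ$ for every submodular $b$ with $b_\emptyset=0$.
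\end{lemma}

\section{Entropy inequalities}\label{sec:entropy}
In this section $X_1,\dots,X_K$ are arbitrary independent zero-mean vectors in $\mathbb{R}^n$ with $q_k=\frac1n\E\|X_k\|^2<\infty$. Fix reference powers $p_k>0$. For $A=T_\cJ+N_u$ with $u>0$, let $\psi_A$ be the score of $A$, that is, the gradient of its log-density evaluated at $A$. Define
\begin{align*}
D_\cJ(u)&=D\big(A\,\big\|\,\mathcal{N}(0,(u+p_\cJ)I)\big),\\
\xi_\cJ(u)&=A+(u+p_\cJ)\psi_A,\qquad F_\cJ(u)=\E\|\xi_\cJ(u)\|^2 .
\end{align*}
Then
\begin{equation}\label{eq:hD}
h(A)=\frac n2\log\big(2\pi e(u+p_\cJ)\big)+\frac{n(q_\cJ-p_\cJ)}{2(u+p_\cJ)}-D_\cJ(u).
\end{equation}
De Bruijn's identity $\frac{d}{du}h(A)=\frac12\E\|\psi_A\|^2$ (see \cite{GSV}) and $\E\ip{A}{\psi_A}=-n$ give
\begin{equation}\label{eq:debruijn}
D_\cJ'(u)=-\frac{F_\cJ(u)}{2(u+p_\cJ)^2},\qquad \lim_{u\to\infty}D_\cJ(u)=0 .
\end{equation}
The limit follows from \eqref{eq:hD} and $h(A)\ge h(N_u)$.

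Below, $j$ indexes finitely many pairs $(\cJ_j,u_j)$ with $\cJ_j\subseteq\cK$ and $0<u_j\le u$. Nonnegative weights $\beta_j$ form a \emph{partition} if $\sum_j\beta_j\one_{\cJ_j}=\one_\cK$. The first lemma is the variance drop inequality of \cite{ABBN,MB}, with a separate condition for the Gaussian summand.

\begin{lemma}\label{lem:drop}
Let $\phi$ be a square-integrable scalar or vector function of $(X_\cK,N_u)$. Suppose $\E[\phi|N_u]$ is orthogonal to all polynomials in $N_u$ of degree less than $\ell$. Let $\alpha_j>0$ satisfy
\begin{equation}\label{eq:packing}
\sum_j\alpha_j\one_{\cJ_j}\le\one_\cK,\qquad\sum_j\alpha_j(u_j/u)^\ell\le1 .
\end{equation}
If $\phi_j$ are functions of $(X_{\cJ_j},N_{u_j})$ with $\E\|\phi\|^2=\sum_j\beta_j\E\ip{\phi_j}{\phi}$, then
$\E\|\phi\|^2\le\sum_j\beta_j^2\,\E\|\phi_j\|^2/\alpha_j$.
\end{lemma}
\begin{IEEEproof}
Let $\E_j$ be conditional expectation given $(X_{\cJ_j},N_{u_j})$. For fixed $N_u$, take the Hoeffding decomposition $\phi=\sum_{\cS\subseteq\cK}\phi^\cS$. Here $\phi^\cS$ depends on $(X_\cS,N_u)$ and has mean zero in each $X_k$, $k\in\cS$. Its terms are orthogonal, and so are the terms of $\E_j\phi=\sum_{\cS\subseteq\cJ_j}\E_j\phi^\cS$.

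For $\cS\ne\emptyset$ we use $\E\|\E_j\phi^\cS\|^2\le\E\|\phi^\cS\|^2$ and $\sum_{j:\cJ_j\supseteq\cS}\alpha_j\le1$. For $\phi^\emptyset=\E[\phi|N_u]$ we expand in Hermite polynomials. Conditioning on $N_{u_j}$ keeps different degrees orthogonal and multiplies the squared norm in degree $i$ by $(u_j/u)^i$. Only degrees $i\ge\ell$ occur. Hence $\sum_j\alpha_j\E\|\E_j\phi\|^2\le\E\|\phi\|^2$. Now apply the Cauchy--Schwarz inequality to $\E\|\phi\|^2=\sum_j\beta_j\E\ip{\phi_j}{\E_j\phi}$.
\end{IEEEproof}

\begin{lemma}\label{lem:fisher}
Let $\beta$ be a partition.
\begin{enumerate}
\item If $\alpha$ satisfies \eqref{eq:packing} with $\ell=1$, then
\begin{equation}\label{eq:fisher}
F_\cK(u)\le\sum_j\frac{\beta_j^2}{\alpha_j}F_{\cJ_j}(u_j).
\end{equation}
\item If $\sum_j\beta_ju_j(u_j+p_{\cJ_j})\le u(u+p_\cK)$, then
$D_\cK(u)\le\sum_j\beta_jD_{\cJ_j}(u_j)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
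1) Let $\phi$ be a smooth compactly supported vector field, evaluated at $T_\cK+N_u$. For $v\le u$, the vector $T_\cJ+N_v$ is independent of the rest of that sum. Integrating by parts in $T_\cJ+N_v$ and in $N_v$ gives
\begin{equation*}
\E\ip{\xi_\cJ(v)}{\phi}=\sum_{k\in\cJ}\big(\E\ip{X_k}{\phi}-p_k\E\operatorname{div}\phi\big).
\end{equation*}
Therefore $\E\ip{\xi_\cK(u)}{\phi}=\sum_j\beta_j\E\ip{\xi_{\cJ_j}(u_j)}{\phi}$. By density in $L^2$ this holds for $\phi=\xi_\cK(u)$, which has mean zero. Lemma~\ref{lem:drop} gives \eqref{eq:fisher}.

2) Discard zero weights, and put $V_j=u_j+p_{\cJ_j}$ and $V=u+p_\cK$. The hypothesis and $V_j\le V$ give
\begin{equation*}
\sum_j\beta_jV_j^2\le uV+V\sum_j\beta_jp_{\cJ_j}=V^2 .
\end{equation*}
So for every $\tau\ge0$, the weights $\alpha_j=\beta_jV_j/V$ satisfy \eqref{eq:packing} with $\ell=1$ at the noise levels $u_j+\tau V_j\le u+\tau V$. By \eqref{eq:fisher},
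\begin{equation*}
\frac{F_\cK(u+\tau V)}{V}\le\sum_j\beta_j\frac{F_{\cJ_j}(u_j+\tau V_j)}{V_j}.
\end{equation*}
Integrate against $d\tau/(2(1+\tau)^2)$ and use \eqref{eq:debruijn}.
\end{IEEEproof}

The hypothesis of part 2 can fail at low power. For symmetric weights, the next lemma replaces it by a necessary and sufficient condition.

\begin{lemma}\label{lem:sharp}
Let $p_k=p/K$ for all $k$, and let $1\le m<K$. Write $\bar D(u)$ for the average of $D_\cJ(u)$ over the $m$-element sets $\cJ$. Let $a>0$, $0<c\le1$ and $a+c\ge1$. Suppose that
\begin{equation}\label{eq:sharp}
aD_\cK(1)+c\bar D(\sigma^2)\ge D_\cK(\sigma^2)
\end{equation}
whenever all inputs have the same law $\mathcal{N}(0,vI)$, for every $v\ge0$. Then \eqref{eq:sharp} holds for all independent zero-mean inputs of finite power, in every dimension.
\end{lemma}

The proof is in Appendix~\ref{app:sharp}. The last lemma of this section compares the inputs with Gaussian vectors of the same covariances. Its proof uses an infinitesimal form of the rotation of two independent copies, familiar from \cite{Carlen,GN}.

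\begin{lemma}\label{lem:cubic}
Let $\beta$ be a partition with $\sum_j\beta_j(u_j/u)^3\le1$. Then
\begin{equation}\label{eq:Phi}
\sum_j\beta_jh(T_{\cJ_j}+N_{u_j})-h(T_\cK+N_u)
\end{equation}
does not decrease when the $X_k$ are replaced by independent Gaussian vectors $G_k$ with the same covariance matrices.
\end{lemma}
\begin{IEEEproof}
Let primes denote an independent copy of all variables. For $A=T_\cJ+N_v$, let $C_A$ and $J_A=\E\psi_A\psi_A^{\mathsf T}$ be its covariance and Fisher matrices. Put $\omega_A=\ip{A}{\psi_{A'}}-\ip{A'}{\psi_A}$. Since $\E A\psi_A^{\mathsf T}=-I$,
\begin{equation*}
\E\omega_A^2=2\big(\operatorname{tr}(C_AJ_A)-n\big).
\end{equation*}
Let $U=T_\cK+N_u$, $A_j=T_{\cJ_j}+N_{u_j}$ and $v\le u$. For a smooth compactly supported $\phi(U,U')$, integration by parts gives
\begin{equation*}
\E[\omega_A\phi]=\sum_{k\in\cJ}\E\big[\ip{X_k'}{\nabla_1\phi}-\ip{X_k}{\nabla_2\phi}\big].
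\end{equation*}
The two noise terms cancel here, because each equals $v\,\E[\nabla_1\cdot\nabla_2\phi]$. By density, $\E\omega_U^2=\sum_j\beta_j\E[\omega_{A_j}\omega_U]$.

Put $\eta(N_u)=\E[\psi_U|N_u]$. Then
\begin{equation*}
\E[\omega_U|N_u,N_u']=\ip{N_u}{\eta(N_u')}-\ip{N_u'}{\eta(N_u)} .
\end{equation*}
The function $\eta$ has mean zero. Since $\E[N_u|U]=-u\psi_U$, its Hermite component of degree one is $-J_UN_u$. As $J_U$ is symmetric, this component cancels in the last display, and only degrees three and higher remain. Lemma~\ref{lem:drop}, in dimension $2n$ with $\ell=3$ and $\alpha=\beta$, gives
\begin{equation}\label{eq:omega}
\E\omega_U^2\le\sum_j\beta_j\E\omega_{A_j}^2 .
\end{equation}

Now replace $X_k$ by $e^{-\tau}X_k+\sqrt{1-e^{-2\tau}}\,G_k$. In law, each $A$ then follows the Ornstein--Uhlenbeck flow with covariance $C_A$. By de Bruijn's identity, its entropy has derivative $\operatorname{tr}(C_AJ_A)-n$, and it tends to the Gaussian entropy as $\tau\to\infty$. By \eqref{eq:omega}, applied at each time, \eqref{eq:Phi} is nondecreasing in $\tau$.
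\end{IEEEproof}

\section{Capacity results}\label{sec:capacity}
We first record an inner bound and an $n$-letter outer bound. The inner bound uses the random code of \cite{TY,CKV} with the resolvability analysis of \cite{YA,HC}.

\begin{lemma}\label{lem:inner}
For every power policy $Q$, the set $\cR_\fS(Q)$ lies in the capacity region. This remains true if $I(M_\cS;Z)\to0$ is required.
\end{lemma}
\begin{IEEEproof}
Transmitters with $Q_k\equiv0$ have rate zero and are dropped. For scalar Gaussian inputs let $r_k^\circ=I(X_k;Z|X_1,\dots,X_{k-1},Q)+\epsilon$. For small $\epsilon>0$, the chain rule gives $B^-_\cJ<r^\circ_\cJ<B^+_\cJ$ for all $\cJ\neq\emptyset$. By mixing $(R,r)$ with $(0,r^\circ)$, we may assume that \eqref{eq:region} is strict for $\cJ\ne\emptyset$. We may then also assume $\E Q_k<P_k$. Since $\fS$ covers $\cK$, we have $r_k>R_k$.

\emph{Codebook generation:} Fix a schedule of powers whose empirical law tends to that of $Q$. For each message, transmitter $k$ draws $\lceil e^{n(r_k-R_k)}\rceil$ independent Gaussian codewords with the scheduled variances. Denote all codebooks by $\mathcal{C}$.

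\emph{Encoding and decoding:} Each transmitter sends a uniformly chosen codeword of its message. Since $r_\cJ<B^+_\cJ$, the receiver finds all codewords with vanishing expected error probability \cite{EGK}. The power constraints hold with probability tending to one.

\emph{Analysis of secrecy:} Fix $\cS\in\fS$. Given $M_\cS$, the transmitters in $\cJ$ choose among at least $e^{n(r_\cJ-R_{\cS\cap\cJ})}$ codeword tuples. Let $P_Z$ be the output law under Gaussian inputs, and put $i_\cJ=\log\frac{p(Z|X_\cJ)}{p(Z)}$. Group the candidate tuples by the set $\cJ$ of transmitters on which they agree with the tuple sent. Jensen's inequality over the other codewords gives, for $0<\tau\le1$,
\begin{align*}
I(M_\cS;Z|\mathcal{C})&\le\E D(P_{Z|M_\cS,\mathcal{C}}\|P_Z)\\
&\le\E\log\Big(1+\sum_{\cJ\ne\emptyset}e^{i_\cJ-n(r_\cJ-R_{\cS\cap\cJ})}\Big)\\
&\le\frac1\tau\sum_{\cJ\ne\emptyset}e^{-n\tau(r_\cJ-R_{\cS\cap\cJ})}\,\E e^{\tau i_\cJ}.
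\end{align*}
For small $\tau$ we have $\frac1n\log\E e^{\tau i_\cJ}\to\tau B^-_\cJ+O(\tau^2)$, so the bound vanishes. By Markov's inequality, one codebook meets all the requirements.
\end{IEEEproof}

For the inputs of a code, put $b^+_\cJ=\frac1nI(X_\cJ;Y|X_{\cJ^c})$ and $b^-_\cJ=\frac1nI(X_\cJ;Z)$. Thus
\begin{equation}\label{eq:b}
\begin{split}
nb^+_\cJ&=h(T_\cJ+N_1)-h(N_1),\\
nb^-_\cJ&=h(T_\cK+N_{\sigma^2})-h(T_{\cJ^c}+N_{\sigma^2}).
\end{split}
\end{equation}

\begin{lemma}\label{lem:outer}
Along any sequence of codes that achieves $R$ under $\fS$, there are vectors $r$ such that, for all $\cS\in\fS$ and $\cJ\subseteq\cK$,
\begin{equation}\label{eq:outer}
R_{\cS\cap\cJ}+b^-_\cJ-o(1)\le r_\cJ\le b^+_\cJ .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take $r_k=\frac1nI(X_k;Y|X_1,\dots,X_{k-1})$. By independence, $\frac1nI(X_\cJ;Y)\le r_\cJ\le b^+_\cJ$. Fano's inequality, secrecy, and the Markov chain $M_{\cS\cap\cJ}\to X_\cJ\to Y\to Z$ give
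\begin{align*}
nR_{\cS\cap\cJ}-o(n)&\le I(M_{\cS\cap\cJ};Y|Z)\le I(X_\cJ;Y|Z)\\
&=I(X_\cJ;Y)-nb^-_\cJ .
\end{align*}
\end{IEEEproof}

\subsection{The capacity region}

\begin{theorem}\label{thm:region}
Suppose $P_k\ge\min\{2,1/(\sigma^2-1)\}$ for every $k$. Then the capacity region under any secrecy family $\fS$ is $\cR_\fS(Q)$ for the constant policy $Q_k\equiv P_k$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:inner}, only the converse is needed. Let $R$ be achievable. Put $e_\cJ=\max_{\cS\in\fS}R_{\cS\cap\cJ}$ and $\delta=\sigma^2-1$.

\emph{Elimination of $r$:} Call nonnegative weights $(a_\cJ),(c_\cJ)$ on nonempty sets \emph{balanced} if $\sum a_\cJ\one_\cJ=\sum c_\cJ\one_\cJ$. By Farkas' lemma, \eqref{eq:region} has a solution if
\begin{equation}\label{eq:goal}
\sum c_\cJ e_\cJ\le\sum a_\cJ B^+_\cJ-\sum c_\cJ B^-_\cJ
\end{equation}
for all balanced weights. By Lemma~\ref{lem:outer}, this inequality holds up to $o(1)$ with $b^\pm$ in place of $B^\pm$.

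Substitute \eqref{eq:hD}, with $p_k=P_k$, into \eqref{eq:b}. In $\sum a_\cJ b^+_\cJ-\sum c_\cJ b^-_\cJ$, the coefficient of $(q_k-P_k)/2$ is
\begin{equation*}
\sum_{\cJ\ni k}\frac{a_\cJ}{1+P_\cJ}+\sum_{\cJ\not\ni k}\frac{c_\cJ}{\sigma^2+P_{\cJ^c}}-\frac{\sum c_\cJ}{\sigma^2+P_\cK}\ge0 .
\end{equation*}
Since $q_k\le P_k$, inequality \eqref{eq:goal} follows whenever all inputs satisfy
\begin{equation}\label{eq:need}
\sum a_\cJ D_\cJ(1)+\sum c_\cJ D_{\cJ^c}(\sigma^2)\ge\Big(\sum c_\cJ\Big)D_\cK(\sigma^2).
\end{equation}

\emph{Removal of $c_\cK$:} If only $a_\cK=c_\cK$ are nonzero, \eqref{eq:need} is the data processing inequality. Hence
\begin{equation}\label{eq:sumbound}
e_\cJ\le e_\cK\le B^+_\cK-B^-_\cK .
\end{equation}
In general, Lemma~\ref{lem:compact} lets us replace $a$ by $a^*$, for which $a^*_\cK\ge c_\cK$. By \eqref{eq:sumbound} we may then subtract $c_\cK$ from both weights of $\cK$. So assume $c_\cK=0$ and $c\ne0$, and put
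\begin{equation*}
|a|=\sum a_\cJ,\quad|c|=\sum c_\cJ,\quad W=\sum a_\cJ P_\cJ=\sum c_\cJ P_\cJ .
\end{equation*}

\emph{The case $|a|\le\delta W$:} Give the pair $(\cJ,1)$ the weight $a_\cJ/|c|$, and the pair $(\cJ^c,\sigma^2)$ the weight $c_\cJ/|c|$. By balance, this is a partition. With $u=\sigma^2$, the hypothesis of part 2 of Lemma~\ref{lem:fisher} reads
\begin{equation*}
|a|+W+\sigma^2\big(|c|(\sigma^2+P_\cK)-W\big)\le|c|\sigma^2(\sigma^2+P_\cK).
\end{equation*}
This is exactly $|a|\le\delta W$. So \eqref{eq:need} holds.

\emph{The case $|a|>\delta W$:} Now some $P_k$ is less than $1/\delta$, so by hypothesis all $P_k\ge2$. We show that \eqref{eq:goal} follows from \eqref{eq:sumbound}. Since $c$ is supported on proper subsets, we have $K\ge2$ and $P_\cK\ge4$. Also $2\le P_\cJ\le P_\cK-2$ whenever $c_\cJ>0$. Let
\begin{equation*}
\kappa=\frac{\log(1+P_\cK)-\log3}{P_\cK-2}\le\frac12\log\frac53 .
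\end{equation*}
Comparison with chords gives
\begin{align*}
\log\frac{1+P_\cK}{1+P_\cK-x}&\le\kappa x&&(0\le x\le P_\cK-2),\\
\log(1+x)&\ge\kappa x+\log\tfrac95&&(2\le x\le P_\cK).
\end{align*}
Using also $|c|\log\sigma^2\le W\delta/2<|a|/2$, we obtain
\begin{align*}
&2\Big[\sum a_\cJ B^+_\cJ-\sum c_\cJ B^-_\cJ-|c|(B^+_\cK-B^-_\cK)\Big]\\
&\quad=\sum a_\cJ\log(1+P_\cJ)-\sum c_\cJ\log\frac{\sigma^2(1+P_\cK)}{\sigma^2+P_{\cJ^c}}\\
&\quad\ge\kappa W+|a|\log\tfrac95-\kappa W-\tfrac12|a|>0 .
\end{align*}
Together with \eqref{eq:sumbound}, this gives \eqref{eq:goal}.
\end{IEEEproof}

Under this power condition, the joint secrecy capacity region is therefore \eqref{eq:joint}, the region of \cite{TY,CKV} with Gaussian inputs. For two transmitters, the individual secrecy capacity region is the set of $R\ge0$ with
\begin{align*}
R_k&\le\min\{B^+_{\{k\}}-B^-_{\{k\}},\ B^+_\cK-B^-_\cK\},\quad k=1,2,\\
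R_1+R_2&\le B^+_\cK-B^-_{\{1\}}-B^-_{\{2\}} .
\end{align*}

\subsection{Equal powers at every SNR}

Let $1\le s\le K$ and $\theta=s/K$. For $q\ge0$ define
\begin{align*}
g_1(q)&=\frac12\log(1+q)-\frac1{2\theta}\log\frac{\sigma^2+q}{\sigma^2+(1-\theta)q},\\
g_0(q)&=\frac1{2\theta}\log\frac{1+q}{1+q/\sigma^2}.
\end{align*}

\begin{theorem}\label{thm:sum}
Let $P_k=P$ for all $k$. For all $P>0$, $\sigma^2>1$ and $1\le s\le K$, the sum capacity under $s$-wise secrecy is
\begin{equation}\label{eq:sumcap}
C=\max_{V\ge0,\ \E V\le KP}\ \min\{\E g_0(V),\ \E g_1(V)\}.
\end{equation}
The maximum is attained by a random variable $V$ with at most two values.
\end{theorem}
\begin{IEEEproof}
Put $g_t=tg_1+(1-t)g_0$, $f=1-\theta$ and $a=1-tf$. For $0\le t\le1$,
\begin{equation}\label{eq:gprime}
2\theta g_t'(q)=\frac a{1+q}+\frac{tf}{\sigma^2+fq}-\frac1{\sigma^2+q}>0 .
\end{equation}

\emph{The optimization:} The admissible laws of $V$ form a convex, weakly compact set. On this set $\E g_t(V)$ is continuous, because $g_t(q)=o(q)$. So the maximum $C>0$ is attained by some $V^*$. By the minimax theorem there is $t\in[0,1]$ with $C=\max_V\E g_t(V)$. The upper concave envelope of $g_t$ is nondecreasing and equals $C$ at $KP$. Hence there is $\lambda\ge0$ with
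\begin{equation}\label{eq:line}
g_t(q)\le C+\lambda(q-KP),\quad\forall\,q\ge0 .
\end{equation}
Since $\E g_t(V^*)\ge C$, equality holds in \eqref{eq:line} on the support of $V^*$. In particular it holds at some $p>0$, and $g_t'(p)=\lambda$. By \eqref{eq:gprime}, the equation $g_t'=\lambda$ has at most three solutions. Three points of equality in \eqref{eq:line} would give four solutions: two by tangency and two by Rolle's theorem. So $V^*$ has at most two values.

\emph{Achievability:} Take $Q_k=V^*/K$ and $r_k=B^+_\cK/K$. Then $r_\cJ\le B^+_\cJ$, because $B^+_\cJ$ is concave in $|\cJ|$. The function $\varphi(|\cJ|)=r_\cJ-B^-_\cJ$ is also concave. It satisfies $\varphi(0)=0$, $\varphi(s)=\theta\,\E g_1(V^*)$ and $\varphi(K)=\theta\,\E g_0(V^*)$. Therefore $\varphi(i)\ge\min\{i,s\}\,C/K$ for all $i$. So $R_k=C/K$ satisfies \eqref{eq:region}, and Lemma~\ref{lem:inner} applies.

\emph{Converse:} Average \eqref{eq:outer} over all $s$-element sets $\cS$, once with $\cJ=\cS$ and once with $\cJ=\cK$. Let $\bar b$ be the average of $b^-_\cS$. Adding the two bounds with weights $t$ and $1-t$ gives
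\begin{equation*}
\theta R_\cK-o(1)\le a\,b^+_\cK-t\,\bar b-(1-t)b^-_\cK=:\Psi .
\end{equation*}
Use \eqref{eq:hD} with $p_k=p/K$, and let $\bar D$ be the average over sets of size $K-s$. Then
\begin{align*}
\Psi&=\theta\big[g_t(p)+g_t'(p)(q_\cK-p)\big]-\Delta/n\\
&=\theta\big[C+\lambda(q_\cK-KP)\big]-\Delta/n,
\end{align*}
where $\Delta=aD_\cK(1)+t\bar D(\sigma^2)-D_\cK(\sigma^2)$. This identity holds for all independent zero-mean inputs.

For identically distributed white Gaussian inputs of total power $q$, we have $\Psi=\theta g_t(q)$. So $\Delta\ge0$ for these inputs, by \eqref{eq:line}. If $t>0$ and $s<K$, Lemma~\ref{lem:sharp} with $c=t$ gives $\Delta\ge0$ for all inputs. Otherwise $\Delta=D_\cK(1)-D_\cK(\sigma^2)\ge0$. A code has $q_\cK\le KP$, so $R_\cK\le C$.
\end{IEEEproof}

Two power levels can be necessary. We have $g_1''(0)=\frac12((2-\theta)\sigma^{-4}-1)$ and $g_0'(0)=g_1'(0)/\theta$. Suppose $\sigma^4<2-\theta$ and $P$ is small. Then a variable $V$ uniform on $\{0,2KP\}$ achieves more than $g_1(KP)$. The sum rate of the constant-power region is at most $g_1(KP)$, as one sees by averaging \eqref{eq:region} over $\cJ=\cS$. So Theorem~\ref{thm:region} is false without a condition on the powers.

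\begin{corollary}\label{cor:many}
If $KP(\sigma^2-1)\ge1$, then $C=\min\{g_0(KP),g_1(KP)\}$. In particular, fix $P$ and $\sigma^2$, and let $K\to\infty$ with $s=o(K/\log K)$. Then
\begin{equation*}
C=\tfrac12\log(1+KP)-\tfrac12+o(1).
\end{equation*}
\end{corollary}
\begin{IEEEproof}
Constant power achieves the minimum. Inequality \eqref{eq:sumbound} holds at all powers and gives $C\le g_0(KP)$. For $s=K$ we have $g_1=g_0$. For $s<K$, take $a_\cK=\theta$ and let $c$ be the uniform distribution on $s$-element sets. The case $|a|\le\delta W$ of the proof of Theorem~\ref{thm:region} applies and gives $C\le g_1(KP)$. In the limit, $g_0(KP)/\log K\to\infty$, and the term subtracted in $g_1(KP)$ tends to $1/2$.
\end{IEEEproof}
This cost of half a nat does not depend on $\sigma^2$. Under joint secrecy, by contrast, the sum capacity never exceeds $\frac12\log\sigma^2$.

\subsection{Joint secrecy at arbitrary powers}

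Let $\cG$ be the closure of the union of the regions \eqref{eq:joint} over all power policies. It is compact and convex, and it is achievable by Lemma~\ref{lem:inner}.

\begin{theorem}\label{thm:joint}
Consider joint secrecy with arbitrary $P_k>0$ and $\sigma^2>1$.
\begin{enumerate}
\item If $\mu\ge0$ and $\min_k\mu_k\ge\sigma^{-6}\max_k\mu_k$, then $\sum_k\mu_kR_k$ has the same maximum over the capacity region as over $\cG$.
\item Every point of the capacity region is within $\ell_1$ distance $\frac12\sigma^{-6}\log\sigma^2$ of $\cG$. This is at most $1/(6e)$ nat, which is less than $0.09$ bit.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Normalize $\max_k\mu_k=1$. Given a code, choose an orthonormal basis that diagonalizes the covariance of $T_\cK$. Let $Q$ list the variances of $X_1,\dots,X_K$ along a uniformly chosen basis vector. This is a power policy.

By linear programming duality, the maximum of $\sum\mu_kR_k$ over \eqref{eq:joint} for this policy equals $\sum a_\cJ(B^+_\cJ-B^-_\cJ)$ for some $a\ge0$ with $\sum a_\cJ\one_\cJ\ge\mu$. The function $B^+-B^-$ is submodular and nonnegative. So we may replace $a$ by $a^*$ of Lemma~\ref{lem:compact} and discard the levels $t>1$. Then $\sum a_\cJ=1$ and $a_\cK\ge\sigma^{-6}$.

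By Lemma~\ref{lem:outer}, the rates of the code satisfy
\begin{equation*}
\sum\mu_kR_k\le\sum a_\cJ(b^+_\cJ-b^-_\cJ)+o(1).
\end{equation*}
By \eqref{eq:b}, up to a constant and the factor $1/n$, the sum on the right is \eqref{eq:Phi} with $u=\sigma^2$. The partition gives weight $a_\cJ$ to $(\cJ,1)$ and, for $\cJ\ne\cK$, to $(\cJ^c,\sigma^2)$. Since $\sigma^{-6}+(1-a_\cK)\le1$, Lemma~\ref{lem:cubic} allows us to make the inputs Gaussian.

Next delete the off-diagonal entries of all covariances. This leaves $h(Z)$ unchanged. By Hadamard's inequality, it does not decrease the other entropies. Hence $\sum a_\cJ(b^+_\cJ-b^-_\cJ)\le\sum a_\cJ(B^+_\cJ-B^-_\cJ)$, which proves part 1.

2) Let $H$ be the support function of $\cG$. The set $\cG$ is closed downward in the nonnegative orthant. So the $\ell_1$ distance from $R\ge0$ to $\cG$ is the maximum of $\ip{\mu}{R}-H(\mu)$ over $\mu\in[0,1]^K$. Put $\mu'_k=\max\{\mu_k,\sigma^{-6}\}$. Sum rates in $\cG$ are at most $\frac12\log\sigma^2$. For achievable $R$, part 1 therefore gives
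\begin{equation*}
\ip{\mu}{R}\le\ip{\mu'}{R}\le H(\mu')\le H(\mu)+\tfrac12\sigma^{-6}\log\sigma^2 .
\end{equation*}
The last term is largest at $\sigma^6=e$.
\end{IEEEproof}

\appendices

\section{Proof of Lemma~\ref{lem:sharp}}\label{app:sharp}
Put $f=m/K$. We first reduce to the case in which a second Gaussian input, of lower power than the reference, gives equality in \eqref{eq:sharp}. We then increase the three noise levels, at different speeds, so that this equality is preserved. Along the resulting path, the slack in \eqref{eq:sharp} is nonincreasing for every input.

For $w<1$ define
\begin{equation*}
L(w)=-\log(1-w)-w,\qquad\rho(w)=L'(w)=\frac w{1-w}.
\end{equation*}
On $(0,1)$ we have $L=\sum_{i\ge2}w^i/i$ and $w\rho=\sum_{i\ge2}w^i$. So $L/w^2$ and $w\rho/L$ are strictly increasing there. For three points $x,y,z$ and a function $\varphi$, write
\begin{equation*}
\Lambda[\varphi]=a\varphi(y)+c\varphi(x)-\varphi(z),
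\end{equation*}
and abbreviate $\rho_x=\rho(x)$, and so on. We need the following elementary lemma.

\begin{lemma}\label{lem:three}
Let $a,c>0$ and $0<x<z<y<1$. If $\Lambda[L]=0$ and $\Lambda[w\rho]\le0$, then $a+c>1$ and
\begin{equation}\label{eq:nu0}
\nu_0:=\frac{\rho_y-\rho_z}{\rho_y-\rho_x}\le\frac{cx^2}{z^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The function $M(t)=z^{-t}\Lambda[w^t]$ is strictly convex and tends to $\infty$ as $t\to\infty$. Suppose $M(2)<0$. Then on $[2,\infty)$ it changes sign exactly once, from negative to positive, at some $t_0$. This gives
\begin{equation*}
0<\sum_{i\ge2}\frac{i-t_0}{i}\Lambda[w^i]=\Lambda[w\rho]-t_0\Lambda[L]\le0,
\end{equation*}
a contradiction. So $M(2)\ge0$. As $\Lambda[L]=0$, we have $M(i)<0$ for some $i>2$. Convexity then gives $a+c-1=M(0)>0$.

Finally, $w^2(\rho_y-\rho)=(1+\rho_y)w^2-w\rho$. Applying $\Lambda$ gives
$cx^2(\rho_y-\rho_x)-z^2(\rho_y-\rho_z)\ge0$.
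\end{IEEEproof}

\emph{Coordinates:} Given $d\in(0,1]$, we describe a noise level $u$ by the number $w=dp_\cJ/(u+p_\cJ)$. Equivalently,
\begin{equation}\label{eq:uw}
u=p_\cJ\Big(\frac d{\rho(w)}-(1-d)\Big).
\end{equation}
Let $E_0(w)$ be $D_\cK$ as a function of $w$, where $p_\cJ=p$. Let $E_1(w)$ be $\bar D$ as a function of $w$, where $p_\cJ=fp$. Both vanish as $w\to0$. If $\bar F$ is the average of $F_\cJ$ over $m$-element sets, \eqref{eq:debruijn} gives
\begin{equation}\label{eq:Eprime}
E_0'=\frac{F_\cK}{2dp},\qquad E_1'=\frac{\bar F}{2dfp}.
\end{equation}
Define
\begin{equation*}
x_0=\frac{fp}{\sigma^2+fp}<z_0=\frac p{\sigma^2+p}<y_0=\frac p{1+p}.
\end{equation*}
Then \eqref{eq:sharp} states that
\begin{equation}\label{eq:Theta}
\Theta:=aE_0(y)+cE_1(x)-E_0(z)\ge0
\end{equation}
at $(x,y,z)=d\,(x_0,y_0,z_0)$. Below, to \emph{spread} a weight $\nu$ means to give weight $\nu/\big(f\binom Km\big)$ to every $m$-element set. Each index is then covered with total weight $\nu$.

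\emph{Step 1, the case $ay_0+cx_0\ge(a+c)z_0$:} Take $d=1$. Inequality \eqref{eq:fisher} with a single pair $(\cK,u_j)$ shows that $F_\cK$ is nonincreasing in $u$. So $E_0$ is convex and nondecreasing. Next, spread $\alpha=\beta=1$ at noise level $fu$. This gives $F_\cK(u)\le\bar F(fu)/f$, that is, $E_0'\le E_1'$. Hence $E_1\ge E_0$. By Jensen's inequality,
\begin{equation*}
aE_0(y_0)+cE_1(x_0)\ge(a+c)E_0(z_0)\ge E_0(z_0).
\end{equation*}

\emph{Step 2, a second equality case:} Assume from now on that $ay_0+cx_0<(a+c)z_0$. For Gaussian inputs of total power $(1-d)p$, with any $d\le1$, the three divergences in \eqref{eq:sharp} are $\frac n2L(dy_0)$, $\frac n2L(dx_0)$ and $\frac n2L(dz_0)$. So the hypothesis says that
\begin{equation*}
\Gamma(d)=\frac{aL(dy_0)+cL(dx_0)}{L(dz_0)}\ge1,\qquad d\le1,
\end{equation*}
where $\Gamma$ is extended analytically to $d=0$.

As $d\to-\infty$, we have $L(dw)=|d|w-\log|d|+O(1)$. Hence $\Gamma$ tends to $\Gamma_\infty=(ay_0+cx_0)/z_0<a+c$, and
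\begin{equation*}
(\Gamma(d)-\Gamma_\infty)L(dz_0)=(\Gamma_\infty-a-c)\log|d|+O(1)
\end{equation*}
is eventually negative. So $\Gamma$ attains its minimum at a finite point $d^*$.

The derivative $\Gamma'(0)$ vanishes only if $ay_0^2(y_0-z_0)=cx_0^2(z_0-x_0)$. It suffices to prove \eqref{eq:sharp} for all slightly larger values of $a$, so we may exclude this equality. Then $d^*\ne0$.

Divide $a$ and $c$ by $\Gamma(d^*)\ge1$. This strengthens \eqref{eq:sharp} and keeps $c\le1$. The inequality still holds for the Gaussian inputs, now with equality at total power $p'=(1-d^*)p$.

If $d^*<0$, we exchange $p$ and $p'$. This does not change the slack in \eqref{eq:sharp}. Indeed, by \eqref{eq:hD}, the slacks for the references $p$ and $p'$ differ by an affine function of $q_\cK$. On Gaussian inputs, both slacks vanish together with their derivatives at $q_\cK=p'$. So the affine function is zero.

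We may therefore assume that $d=d^*\in(0,1]$, and we use this $d$ in \eqref{eq:uw}. The Gaussian slack is nonnegative on $(-\infty,1]$ and vanishes at $d^*$. Its derivative there is $\frac{n}{2d}\Lambda[w\rho]$. So at the starting point $(x,y,z)=d\,(x_0,y_0,z_0)$,
\begin{equation}\label{eq:inv}
0<x<z<y<1,\quad\Lambda[L]=0,\quad\Lambda[w\rho]\le0,
\end{equation}
and the last inequality can be strict only if $d=1$.

\emph{Step 3, a differential inequality:} Let $u_x$ be the noise level \eqref{eq:uw} of the partial sums at $x$. Let $u_y$ and $u_z$ be those of the full sum at $y$ and $z$. If $y>z$, then $u_y<u_z$. The condition $u_x\le u_z$ is
\begin{equation}\label{eq:order}
\frac d{\rho_z}\Big(1-f\frac{\rho_z}{\rho_x}\Big)\ge(1-f)(1-d).
\end{equation}
It holds with equality at the start. It persists if $z$ decreases and $\rho_x/\rho_z$ does not decrease.

For $0<\nu<1$ put $\Pi=((1-\nu)\rho_y+\nu\rho_x)/\rho_z$, and suppose that
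\begin{equation}\label{eq:Pi}
\Pi=1,\qquad\text{or}\qquad\Pi\le1\text{ and }d=1 .
\end{equation}
Give the pair $(\cK,u_y)$ the weights $\beta=1-\nu$ and $\alpha=(1-\nu)\rho_y/\rho_z$. Spread $\beta=\nu$ and $\alpha=\nu\rho_x/\rho_z$ at noise level $u_x$. The weights $\alpha$ cover each index with total weight $\Pi\le1$. By \eqref{eq:uw} and \eqref{eq:Pi},
\begin{equation*}
\sum_j\alpha_ju_j=p\Big(\frac d{\rho_z}-(1-d)\Pi\Big)=u_z .
\end{equation*}
So \eqref{eq:fisher} applies whenever $y>z$ and \eqref{eq:order} holds. By \eqref{eq:Eprime}, it gives
\begin{equation}\label{eq:diff}
\frac{E_0'(z)}{\rho_z}\le(1-\nu)\frac{E_0'(y)}{\rho_y}+\nu\frac{E_1'(x)}{\rho_x}.
\end{equation}

Now let $x$, $y$ and $\nu$ depend on $z$, with a dot denoting the derivative in $z$, so that
\begin{equation}\label{eq:ode}
c\rho_x\dot x=\nu\rho_z,\qquad a\rho_y\dot y=(1-\nu)\rho_z .
\end{equation}
Then $\Lambda[L]$ stays zero, and \eqref{eq:diff} says that $\dot\Theta\ge0$. All three noise levels increase as $z$ decreases. Since $\rho'/\rho=\rho/w^2$, we also have
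\begin{equation}\label{eq:ratio}
\frac{\mathrm{d}\log\rho_x}{\mathrm{d}\log\rho_z}=\frac{\nu z^2}{cx^2}.
\end{equation}
Moreover, $\Theta\ge-E_0(z)$, which tends to $0$ as $z\to0$. So \eqref{eq:Theta} follows once we construct a continuous, piecewise smooth solution of \eqref{eq:ode} that runs from the starting point down to $z=0$ and satisfies \eqref{eq:inv}, \eqref{eq:order} and \eqref{eq:Pi}.

\emph{Step 4, the first part of the path:} This part is used only if $\Lambda[w\rho]<0$ at the start, so $d=1$. Decrease $z$, keep $\rho_x/\rho_z$ constant, and define $y$ by $\Lambda[L]=0$. Then $x<z$ and \eqref{eq:order} persist. Equation \eqref{eq:ode} holds with $\nu=cx^2/z^2\in(0,1)$.

The derivative of $\log(L(x)/L(z))$ with respect to $\log\rho_z$ is $x^2/L(x)-z^2/L(z)>0$. So $aL(y)/L(z)=1-cL(x)/L(z)$ increases as $z$ decreases, and $y>z$ persists.

As long as $\Lambda[w\rho]\le0$, Lemma~\ref{lem:three} gives $\nu\ge\nu_0$, which is the condition $\Pi\le1$. We continue until $z\to0$, in which case the proof is complete, or until $\Lambda[w\rho]=0$.

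\emph{Step 5, the second part of the path:} Starting from a point with $\Lambda[w\rho]=0$, solve \eqref{eq:ode} with $\nu=\nu_0$, so that $\Pi=1$. This is a smooth differential equation on the open set $0<x<z<y<1$. Since $(w\rho)'=\rho(2+\rho)$,
\begin{equation*}
\frac{\mathrm{d}}{\mathrm{d}z}\Lambda[w\rho]=\rho_z\big((1-\nu_0)\rho_y+\nu_0\rho_x-\rho_z\big)=0 .
\end{equation*}
So $\Lambda[L]=\Lambda[w\rho]=0$ along the solution. By \eqref{eq:nu0} and \eqref{eq:ratio}, the ratio $\rho_x/\rho_z$ does not decrease as $z$ decreases. Thus \eqref{eq:order} persists.

Suppose the solution cannot be continued below some $z_*>0$. The functions $x$ and $y$ are monotone, so they have limits $x_*\le z_*\le y_*<1$. The bound on $\rho_x/\rho_z$ gives $x_*>0$. Hence $x_*=z_*$ or $y_*=z_*$.

In the limit, $\Lambda$ is then a signed measure on at most two points of $(0,1)$ that annihilates both $L$ and $w\rho$. Since $w\rho/L$ is strictly increasing, this measure is zero. But its total mass is $a+c-1$, which is positive by Lemma~\ref{lem:three}. This contradiction shows that the path reaches $z=0$, and Lemma~\ref{lem:sharp} is proved. \hfill$\blacksquare$

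\begin{thebibliography}{99}
\bibitem{Ahlswede} R.~Ahlswede, ``Multi-way communication channels,'' in \emph{Proc. 2nd Int. Symp. Inf. Theory}, 1971.
\bibitem{Liao} H.~Liao, ``Multiple access channels,'' Ph.D. dissertation, University of Hawaii, 1972.
\bibitem{Wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, 1975.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, 1978.
\bibitem{TY} E.~Tekin and A.~Yener, ``The Gaussian multiple access wire-tap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~12, 2008.
\bibitem{EU} E.~Ekrem and S.~Ulukus, ``On the secrecy of multiple access wiretap channel,'' in \emph{Proc. 46th Allerton Conf.}, 2008.
\bibitem{CKV} Y.~Chen, O.~O. Koyluoglu, and A.~J.~H. Vinck, ``Joint secrecy over the $K$-transmitter multiple access channel,'' arXiv:1701.06187, 2017.
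\bibitem{YA} M.~H. Yassaee and M.~R. Aref, ``Multiple access wiretap channels with strong secrecy,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2010.
\bibitem{HC} M.~Hayashi and Y.~Chen, ``Secrecy and error exponents of $k$-transmitter multiple access wire-tap channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2019.
\bibitem{XWC} H.~Xu, K.-K. Wong, and G.~Caire, ``A new achievable region of the $K$-user MAC wiretap channel with confidential and open messages under strong secrecy,'' arXiv:2407.02442, 2024.
\bibitem{CH} A.~B. Carleial and M.~E. Hellman, ``A note on Wyner's wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, no.~3, 1977.
\bibitem{CKV2} Y.~Chen, O.~O. Koyluoglu, and A.~J.~H. Vinck, ``On secure communication over the multiple access channel,'' in \emph{Proc. Int. Symp. Inf. Theory Appl.}, 2016.
\bibitem{XU} J.~Xie and S.~Ulukus, ``Secure degrees of freedom of one-hop wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, 2014.
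\bibitem{ABBN} S.~Artstein, K.~M. Ball, F.~Barthe, and A.~Naor, ``Solution of Shannon's problem on the monotonicity of entropy,'' \emph{J. Amer. Math. Soc.}, vol.~17, no.~4, 2004.
\bibitem{MB} M.~Madiman and A.~Barron, ``Generalized entropy power inequalities and monotonicity properties of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~7, 2007.
\bibitem{Lovasz} L.~Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.
\bibitem{Carlen} E.~A. Carlen, ``Superadditivity of Fisher's information and logarithmic Sobolev inequalities,'' \emph{J. Funct. Anal.}, vol.~101, no.~1, 1991.
\bibitem{GN} Y.~Geng and C.~Nair, ``The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~4, 2014.
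\bibitem{EGK} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\end{thebibliography}

\end{document}
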